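# Lower Bounds for Friedrichs' Inequality under Sobolev Imbeddings of Higher Order

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The subject of this paper is the number of linear functionals needed in Friedrichs' inequality

$$\|x^{(m)}\|_p\le \varepsilon\|x\|_{W_p^l}+\sum_{i=1}^{F}|\lambda_i(x)|,\qquad x\in W_p^l(\Omega). \tag{1.1}$$

Here $\Omega$ is a bounded domain in $E^n$, $1<p<\infty$, $0\le m<l$, and $x^{(m)}$ is the vector of derivatives of order $m$. The space $W_p^l$ consists of the $x\in L_p$ with $x^{(l)}\in L_p$, normed by $(\|x\|_p^p+\|x^{(l)}\|_p^p)^{1/p}$.

Let $F_m(\varepsilon)$ be the least number of bounded linear functionals for which (1.1) holds. Equivalently, it is the least codimension of a closed subspace on which (1.1) holds without the sum. Thus $F_m$ is the counting function of the Gelfand numbers of $x\mapsto x^{(m)}$.

ROTHE [*14*] bases an existence theorem in the calculus of variations on the finiteness of $F_m(\varepsilon)$. About the boundary of $\Omega$ he uses only Sobolev's inequalities

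$$\|x^{(j)}\|_q\le C\|x\|_{W_p^l},\qquad 0\le j<l,\quad p\le q\le\infty. \tag{1.2}$$

Put $\vartheta=\vartheta(q)=n/p-n/q$. We call the pair $(j,q)$ *subcritical* if $\vartheta<l-j$, and *limiting* if $\vartheta=l-j$ and $q<\infty$. We call $\Omega$ a *Sobolev domain*, for the given $l$ and $p$, if (1.2) holds for all subcritical pairs.¹

In the interior of $\Omega$, Rothe's argument needs a number of functionals polynomial in $1/\varepsilon$. It gives no count near the boundary. We show that in general no count is possible. Let $n\ge2$ and $l\ge2$, and let $\Phi$ be any non-increasing function on $(0,1)$. We prove:

α) *If $(l-m)p\le n$, there is a bounded domain with $F_m(\varepsilon)\ge\Phi(\varepsilon)$ for all small $\varepsilon$, on which (1.2) holds for all subcritical pairs with $j\le m$ and all limiting pairs with $j\le\min(m,l-2)$.*

β) *If $lp\le n$, there is a Sobolev domain with $F_m(\varepsilon)\ge\Phi(\varepsilon)$ for all $m<l$ and all small $\varepsilon$.*

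For $m=l-1$, statement α) gives a Sobolev domain whenever $p\le n$, in the plane as well. It satisfies every limiting imbedding except possibly that for $j=l-1$.

The conditions on $p$ are sharp: on a Sobolev domain, $F_m$ grows at most polynomially when $(l-m)p>n$ (Appendix B). Two cases are left open. One is the limiting pair with $j=l-1$. The other is whether a Sobolev domain can be obtained when $0<m<l-1$ and $(l-m)p\le n<lp$.

The closest earlier results point in the opposite direction. For $l=1$ and $p=2$, a single inequality (1.2) with $2<q<\infty$ implies $F_0(\varepsilon)\le C\varepsilon^{-2q/(q-2)}$ on any bounded domain. For the limiting exponent this is Weyl's order $\varepsilon^{-n}$. The bound is a case of the equivalence between Sobolev and Cwikel–Lieb–Rozenblum inequalities for Markov forms, due to LEVIN & SOLOMYAK [*9*] and extended in [*7*; theorem 2.1]. By α), nothing of this kind survives for $l\ge2$. If $n>2l$, the limiting Sobolev inequality can hold while the Neumann eigenvalues of the polyharmonic operator tend to infinity as slowly as we please (Appendix B).

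Under geometric hypotheses there are polynomial bounds; see [*1*] for cubes, [*12*], [*16*] for Hölder domains, and [*6*] for heat kernels on extension domains. Pathological spectra of the Neumann Laplacian are classical [*8*], but the result just quoted excludes very slow growth once (1.2) holds with $q>2$. Other failures of first-order theory at higher order were found by MAZ'YA & NETRUSOV [*11*] and DAVIES [*4*]. The operators in [*4*] have forms comparable with the standard one.

The proofs start from the familiar fact that all $L_q$ norms, $q<\infty$, are equivalent on the span of the Rademacher functions. We build domains on which the functions of small energy imitate this span. Since a limiting inequality is invariant under dilation, α) requires the imitation to be uniform over all scales. Section 3 provides a system of difference equations with this property, and section 4 realizes it by creases in a plate. Statement β) needs a second construction, because the derivatives of the imitating functions must be kept small (section 5).

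Our creases are the perforated walls of homogenization theory [*10*]. The idea of imposing linear relations by a microstructure occurs in elasticity in the work of CAMAR-EDDINE & SEPPECHER [*3*].

---

¹ Sobolev's theorems also treat traces on planes of lower dimension. These are not used in [*14*] and are not considered here.

## 2. Preliminaries

Until Appendix B we assume $l\ge2$ and $1<p\le n$. The polynomials of degree less than $l$ form the space $\mathcal P$. Constants $c,C$ may depend on $n,l,p$ and the pair $(j,q)$, but not on the integer $N$ below. Dependence on $N$ is shown by writing $C_N$.

We use the classical Sobolev, Poincaré and Kondrashov theorems on Lipschitz domains, and the maximal, fractional integration and multiplier theorems of [*15*]. We also use the following form of the inequalities of Khintchine and Bonami [*13*; chapter 10]:

(K) *For polynomials of degree at most $d$ on $\{0,\dots,k\}^N$, with the uniform probability measure, any two $L_r$ norms with $1\le r<\infty$ are equivalent, with constants independent of $N$.*

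A *block* is a compact set $K\subset[0,1]^n$ with connected complement. Let $\mathcal W(K)$ be the set of $x\in W_p^l(E^n\setminus K)$ vanishing outside $[-1,2]^n$. Let $S(K;j,q)$ be the best constant in $\|x^{(j)}\|_q\le S\|x^{(l)}\|_p$ on $\mathcal W(K)$.

**Lemma 2.1.** *Suppose that for each $N$ there are a block $K_N$ and an $N$-dimensional subspace of $\mathcal W(K_N)$ on which*

$$\|x^{(m)}\|_p\ge c\|x\|_{W_p^l} \tag{2.1}$$

*for all $m$ in a given set. Then there is a bounded domain with $F_m(\varepsilon)\ge\Phi(\varepsilon)$ for these $m$ and all small $\varepsilon$. On it, (1.2) holds for every subcritical or limiting pair with $\sup_N S(K_N;j,q)<\infty$.*

*Proof.* Let $Q=(0,1)^n$. Choose maps $\psi_k(t)=t^k+r_kt$, with $r_k\downarrow0$, such that the cubes $Q_k=\psi_k([-2,3]^n)$ are disjoint, lie in $Q$, miss a fixed ball in $Q$, and converge to a boundary point. Choose $N_k\ge\Phi(cr_{k+1}^l)$, and put
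$$\Omega=Q\setminus\bigcup_k\psi_k(K_{N_k}).$$
On the $k$-th transplanted subspace, $\|x^{(m)}\|_p\ge cr_k^l\|x\|_{W_p^l}$. Hence $F_m(\varepsilon)\ge N_k\ge\Phi(\varepsilon)$ for $cr_{k+1}^l\le\varepsilon<cr_k^l$.

Fix $\varphi\in C_0^\infty((-1,2)^n)$ equal to 1 near $[0,1]^n$, and let $x\in W_p^l(\Omega)$. Poincaré's inequality on the shell $Q_k\setminus\psi_k([0,1]^n)$ gives $P_k\in\mathcal P$ such that $x_k=(\varphi\circ\psi_k^{-1})(x-P_k)$ satisfies
$$\|x_k^{(l)}\|_p\le C\|x^{(l)}\|_{L_p(Q_k\cap\Omega)}.$$
The function $x-\sum x_k$ equals $P_k$ near the $k$-th block and equals $x$ on the fixed ball. It therefore extends to an element of $W_p^l(Q)$ of norm at most $C\|x\|_{W_p^l}$, to which Sobolev's theorem applies. Finally,
$$\|x_k^{(j)}\|_q\le S(K_{N_k};j,q)\,r_k^{l-j-\vartheta}\|x_k^{(l)}\|_p.$$
These estimates can be summed, because the supports are disjoint and $q\ge p$. ∎

A *frame* is a locally finite family of convex polyhedra with disjoint interiors, called *pieces*. Every $(n-1)$-dimensional intersection of two pieces is marked as a *weld*, a *hinge* or a *cut*.

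A function belonging to $\mathcal P$ on each piece is *admissible* if its jump is zero at each weld and is a multiple of $\nu^{l-1}$ at each hinge. Here the jump is the difference of the two polynomials, and $\nu$ is an affine function defining the plane of the hinge.

The open set belonging to a frame is the interior of the union of its pieces, with the closed cuts and hinges removed, except for the holes supplied by the next lemma. We write $\|\cdot\|_D$ for the sum of the $L_p(D)$ norms of the derivatives of orders $0,\dots,l$.

**Lemma 2.2.** *Let $D_+,D_-$ meet in a hinge, and let $0<\kappa\le1$. Finitely many holes can be opened in the hinge so that the following holds, with $C$ independent of $\kappa$.*

(a) *Let $x$ be of class $W_p^l$ on the resulting open set. Put $e=\|x^{(l)}\|_p$ and $J=P_+-P_-$, where $P_\pm$ is the $L_2(D_\pm)$ projection of $x$ on $\mathcal P$. Then*
$$\operatorname{dist}(J,\mathbb R\nu^{l-1})\le Ce,\qquad \kappa|J|\le Ce.$$

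(b) *There is a smooth $\theta$ on $D_+$ with $\|\theta\|_{D_+}\le C\kappa$, equal to $\nu^{l-1}$ near the holes and zero near the part of $\partial D_+$ outside the hinge.*

The proof is given in Appendix A.

**Lemma 2.3.** *Let all hinges of a finite frame be perforated with the same $\kappa$. The following holds with $C$ independent of $\kappa$.*

(a) *For every $x$ of class $W_p^l$ there is an admissible $y$ with $\sum_D\|x-y\|_D\le C\|x^{(l)}\|_p$, whose jumps at the hinges are at most $C\kappa^{-1}\|x^{(l)}\|_p$.*

(b) *Every admissible $y$ has a modification $\hat y$ of class $W_p^l$, linear in $y$, such that $\|\hat y-y\|_D$ is at most $C\kappa$ times the largest jump of $y$ at a hinge of $D$.*

*Proof.* Project $x$ on $\mathcal P$ in each piece. The result violates the conditions of admissibility by at most $C\|x^{(l)}\|_p$. At welds this is Poincaré's inequality, and at hinges it is lemma 2.2(a). In finite dimensions the distance of a vector from the kernel of a linear map is bounded by a constant times the norm of its image. Together with the bound for $\kappa|J|$, this proves (a).

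For (b), subtract $\alpha\theta$ from $y$ on $D_+$ at each hinge with jump $\alpha\nu^{l-1}$. ∎

## 3. A system of difference equations

Let $R=2^N$, $L=2^R$ and $Z=\{0,\dots,L-1\}^n$. Let $v(i)$ be the exponent of 2 in $i$, with $v(0)=\infty$. For functions $a,b$ on $Z$ consider the following equations, each imposed when all its points lie in $Z$:

$$a(z+e_k)=a(z)\quad(k\ne1),\qquad b(z+e_k)=b(z)\quad(k\ne2), \tag{3.1}$$

$$a(z)-a(z-e_1)=b(z)-b(z-e_2)\quad\text{if }v(z_1)=v(z_2)<N, \tag{3.2}$$

$$a(z)=0\quad\text{if }v(z_1)\ge N,\qquad b(z)=0\quad\text{if }v(z_2)\ge N. \tag{3.3}$$

Let $d_k(i)$ be the $k$-th binary digit of $i$. Let $\mathcal A$ be the span of 1 and all the $d_k$, and let $\mathcal A_0$ be the span of $d_0,\dots,d_{N-1}$. For $A=\sum c_kd_k$ we have

$$\Delta A(i):=A(i)-A(i-1)=c_{v(i)}-\sum_{k<v(i)}c_k. \tag{3.4}$$

Hence $a=A(z_1)$, $b=A(z_2)$ is a solution for every $A\in\mathcal A_0$.

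In the rest of this section, $a$ and $b$ satisfy each equation written at $z$ up to an error of at most $g(z)$. Norms refer to counting measure, and $[f]_B$ is the mean of $f$ over $B$.

**Theorem 3.1.** *Let $1\le s\le\sigma$ be integers with $sp\le n$, and suppose that $|a|+|b|\le L^sg$. Let $p\le q\le\infty$. Assume either $\vartheta<\sigma$, or $\vartheta=\sigma\ge2$ and $q<\infty$. Then*

$$\|a\|_q+\|b\|_q\le CL^{\sigma-\vartheta}\|g\|_p. \tag{3.5}$$

We need a Poincaré inequality for the system. Put $w(u)=\min(u^2,u+R^2)$.

**Lemma 3.1.** *For each dyadic cube $B\subset Z$ of side $u$ there is $A_B\in\mathcal A$ with*
$$[\,|a-A_B(z_1)|\,]_B\le Cw(u)[g]_B.$$

*Proof.* First let $u\le R$, and count coordinates from the corner of $B$. This does not change $v(i)$ for $0<i<u$. Let $\bar a(i),g_1(i)$ be the means of $a,g$ on the layer $z_1=i$ of $B$. Define $\bar b(i),g_2(i)$ in the same way on $z_2=i$.

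Summing (3.1) along lines shows that the mean of $|a-\bar a(i)|$ on its layer is at most $Cug_1(i)$. It also shows that the mean of $a$ on $\{z_1=i,\ z_2=i'\}$ differs from $\bar a(i)$ by at most $ug_1(i)$. The same holds for $b$. Put
$$G(i)=g_1(i-1)+g_1(i)+g_2(i-1)+g_2(i).$$
Averaging (3.2) over $\{z_1=i,\ z_2=i'\}$ gives
$$|\Delta\bar a(i)-\Delta\bar b(i')|\le2u\,(G(i)+G(i'))\qquad(0<i,i'<u,\ v(i)=v(i')).$$

In each class $v(i)=k$ choose an index $i_k$ minimizing $G$. By (3.4) there is $A\in\mathcal A_0$ of period $u$ with $\Delta A(i)=\Delta\bar b(i_{v(i)})$ for $0<i<u$. Taking $i'=i_{v(i)}$ and then $i'=i$, we find
$$|\Delta(\bar a-A)(i)|+|\Delta(\bar b-A)(i)|\le12uG(i).$$
Since $\sum G(i)\le4u[g]_B$, it follows that

$$[\,|a-\bar a(0)-A(z_1)|+|b-\bar b(0)-A(z_2)|\,]_B\le Cu^2[g]_B. \tag{3.6}$$

This settles the case $u\le R$. For $u=R$, equation (3.3) bounds $\bar a(0)$ and $\bar b(0)$ by $R[g]_B$, so these constants may be omitted from (3.6).

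Now let $u>R$. Divide $B$ into dyadic cubes $B'$ of side $R$, with the functions $A_{B'}\in\mathcal A_0$ just obtained. Let $|A|_1$ be the mean of $|A|$ over a period. If $B',B''$ lie in one row $H$ of such cubes, parallel to $e_k$, then
$$|A_{B'}-A_{B''}|_1\le CR^2([g]_{B'}+[g]_{B''})+u[g]_H.$$
This follows from (3.6) and (3.1), applied to $a$ if $k\ne1$ and to $b$ if $k=1$.

Changing one coordinate at a time, we see that the mean of $|A_{B'}-A_{B''}|_1$ over all pairs is at most $C(R^2+u)[g]_B$. One of the $A_{B''}$ therefore serves as $A_B$. ∎

*Proof of Theorem 3.1.* By symmetry it suffices to treat $a$. The case $q=p$ is immediate. Let $p<q<\infty$. We use the telescoping method familiar from the self-improvement of Poincaré inequalities (cf. [*5*]).

For a single point $B=\{z\}$ take $A_B=a(z)$. With $B^*$ the dyadic parent of $B$,
$$a=A_Z+\sum_{B\ne Z}1_Bf_B,\qquad f_B=A_B-A_{B^*}.$$
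On a dyadic interval the digits are either constant or independent and uniformly distributed. Hence (K) and lemma 3.1 give, for every finite $r\ge1$,

$$[\,|f_B|^r]_B^{1/r}\le C_r\,w(u)[g]_{B^*}. \tag{3.7}$$

In the same way $\|A_Z\|_q\le CL^{s-\vartheta}\|g\|_p$, since $|a|\le L^sg$ and $w(L)\le2L$.

By (3.7) and Hölder's inequality, the cubes of side $u$ together contribute at most $Cw(u)u^{-\vartheta}\|g\|_p$ to $\|a\|_q$. If $\vartheta<s$, then
$$\sum_u(u+R^2)u^{-\vartheta}\le C(L^{s-\vartheta}+R^2)\le CL^{s-\vartheta},$$
because $R=\log_2L$. This proves (3.5) for $\vartheta<s$, even with $s$ in place of $\sigma$.

If $s\le\vartheta<\sigma$, where $q=\infty$ is allowed, choose $q_1<q$ with $0<s-\vartheta(q_1)\le\sigma-\vartheta$ and use $\|a\|_q\le\|a\|_{q_1}$.

There remains the case $\vartheta=\sigma\ge2$, in which $w(u)\le u^\sigma$ and $\sigma<n$. We argue by duality, as in [*2*]. Take $r>q$ and $\varphi\ge0$ with $\|\varphi\|_{q'}=1$, and let $M$ be the dyadic maximal operator. By (3.7),
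$$\sum_B\sum_{z\in B}|f_B|\varphi\le C\sum_z(M\varphi^{r'})^{1/r'}(z)\sum_{B\ni z}u^\sigma[g]_{B^*}.$$
The first factor on the right is bounded in $\ell_{q'}$, since $r'<q'$. The second is at most
$$C\sum_{z'}g(z')(1+|z-z'|)^{\sigma-n},$$
whose $\ell_q$ norm is at most $C\|g\|_p$ by the theorem on fractional integration. ∎

## 4. Proof of statement α)

By lemma 2.1 it suffices to prove

**Theorem 4.1.** *Let $(l-m)p\le n$. There are blocks $K_N$ of measure zero, with $N$-dimensional subspaces satisfying (2.1), such that $\sup_NS(K_N;j,q)<\infty$ for all subcritical pairs with $j\le m$ and all limiting pairs with $j\le\min(m,l-2)$.*

The next lemma allows us to impose a linear relation between creases.

**Lemma 4.1.** *Let $I$ be a segment of the line $\nu_I=0$ in the plane. Let $\lambda_1,\dots,\lambda_{l-1}$ be pairwise non-proportional linear functionals on the space of affine functions, with $\lambda_i(\nu_I)\ne0$. Define a linear functional $\Lambda$ on the polynomials in two variables of degree less than $l$ by*
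$$\Lambda(\nu^{l-1})=\prod_i\lambda_i(\nu).$$
*Then $\ker\Lambda$ has a basis of powers $\nu^{l-1}$ whose lines $\nu=0$ cross $I$ at distinct interior points.*

*Proof.* These polynomials form the $(l-1)$-th symmetric power of the three-dimensional space of affine functions. Their linear functionals therefore correspond bijectively to forms of degree $l-1$ in $\nu$.

Take $l-1$ disjoint subsegments in the interior of $I$. For each point $t$ of the $i$-th, choose $\nu\ne0$ with $\nu(t)=\lambda_i(\nu)=0$. This $\nu$ is not a multiple of $\nu_I$, so its line meets $I$ only at $t$.

A form of degree $l-1$ vanishing at all these $\nu$ vanishes on each plane $\ker\lambda_i$. It is therefore a multiple of $\prod\lambda_i$. Thus the powers $\nu^{l-1}$ span $\ker\Lambda$, and we select a basis from them. ∎

A *window* on $I$ is a thin rectangle with axis $I$. Its long sides are cuts and its short sides are welds. It is crossed by disjoint hinges along the lines of lemma 4.1. Two polynomials at its ends extend admissibly through it if and only if their difference lies in $\ker\Lambda$. The extension is then unique.

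**The frame.** Choose a function
$$\chi(t)=\sum_{k=1}^{k_0}\gamma_k(t-\tau_k)_+^{l-1},\qquad0<\tau_1<\dots<\tau_{k_0}<1,$$
which vanishes for $t>\tau_{k_0}$ and satisfies
$$\gamma_k\ne0,\qquad\gamma_1=1,\qquad\gamma_{k_0}=-1,\qquad\tau_1+\tau_{k_0}\ne1.$$
We take a suitable combination of a B-spline with $l+1$ simple knots in $(0,\frac14)$ and its translate by $\frac12$, so that $k_0=2l+2$.

In $[0,L]^2$ draw the *creases* $t_1=i+\tau_k$ and $t_2=i+\tau_k$ for $0\le i<L$. They are hinges, except that those with $k=2$ and $v(i)\ge N$ are welds. A jump $\alpha(t_1-i-\tau_k)^{l-1}$, taken in the direction of increasing $t_1$, is said to have *strength* $\alpha$. The same convention applies to $t_2$. We add windows of two kinds and erase the creases inside them.

(i) In each unit square and for each $k<k_0$, take two horizontal segments which cross the vertical creases $k,k+1$ and project slightly beyond them. One has relative height in $(0,\tau_1)$ and the other in $(\tau_{k_0},1)$. Different $k$ have different heights.

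The functions $t_1-i-\tau_k$, $t_1-i-\tau_{k+1}$ and $\nu_I$ form a basis of the affine functions. On the first two, give $\lambda_1$ the values $\gamma_{k+1},-\gamma_k$, and give the other $\lambda$'s the values $1,1$. On $\nu_I$ choose generic nonzero values. The window then imposes on the two strengths the relation

$$\gamma_{k+1}\alpha_k=\gamma_k\alpha_{k+1}. \tag{4.1}$$

Do the same with $t_1$ and $t_2$ interchanged.

(ii) At each interior lattice point $(i,i')$ with $v(i)=v(i')<N$, take the descending diagonal of the square $(i,i')+[\tau_{k_0}-1,\tau_1]^2$, slightly prolonged. It crosses two vertical and two horizontal creases. Put $\lambda_k(\nu)=\mu_k\partial_1\nu+\partial_2\nu$, with distinct positive $\mu_k$ of product 1. This window imposes that the two vertical strengths and the two horizontal strengths have equal sums.

If the prolongations are short and the windows thin, the windows are disjoint and avoid the lattice points.

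Take the product of this pattern with $[0,L]^{n-2}$, obtaining a pattern in $\Gamma=[0,L]^n$. Around each lattice point fix a small cube of one size, missing all creases and windows. Make $\partial\Gamma$ a cut, except for welds inside these small cubes. Subdivide the unit cells $z+[0,1]^n$ of $E^n$ into convex pieces, with all further faces welded.

Up to translation, only finitely many configurations of $3^n$ adjacent cells occur, and the list does not depend on $N$.

**Lemma 4.2.** *Let $y$ be admissible on the $3^n$ cells around the cell $z$. Then $y$ determines amplitudes $a,b$ in these cells, zero outside $\Gamma$, which satisfy the equations (3.1)–(3.3) written at $z$. There is $P\in\mathcal P$ such that $y=P$ near the vertices of the cell $z$, and on this cell*

$$|y-P|\le C\sum_{|z'-z|_\infty\le1}(|a(z')|+|b(z')|). \tag{4.2}$$

*Conversely, each solution of (3.1)–(3.3) determines an admissible $y$ which vanishes outside $\Gamma$, satisfies (4.2) with $P=0$, and outside the windows equals*

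$$a(z)\chi(t_1-z_1)+b(z)\chi(t_2-z_2). \tag{4.3}$$

*Proof.* The powers $\nu^{l-1}$ belonging to two distinct lines are linearly independent. Going once around a crossing of creases, or around a window of kind (i), we see that strengths pass through unchanged.

Within one cell, windows of kind (ii) interrupt only the first and last vertical creases, at heights $\tau_{k_0}$ and $\tau_1$ respectively. Relation (4.1) holds both below and above these heights. Hence the $k$-th vertical crease has strength $a\gamma_k$ throughout the cell, for a single number $a$. The horizontal creases define $b$ in the same way.

The welds between cells give (3.1), and the welded creases give (3.3). Since $\gamma_1=1$ and $\gamma_{k_0}=-1$, the windows of kind (ii) give (3.2).

After (4.3) is subtracted, $y$ has no jump across any crease. Each window meeting the cell $z$ can be walked around within the neighbouring cells. The difference is therefore one polynomial $P$ on the part of the cell outside the windows and at the ends of those windows. Uniqueness of the extension through a window gives (4.2).

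For the converse, (3.1)–(3.3) ensure that (4.3) respects all welds and can be extended through all windows. ∎

*Proof of Theorem 4.1.* Put $s=l-m$ and perforate all hinges with $\kappa=L^{-s}$. The resulting open set is connected. Let $K_N$ be its complement, contracted by the factor $1/L$. We make the estimates before contracting.

Let $x$ be of class $W_p^l$ and vanish outside $[-L,2L]^n$. Let $g(z)$ be the $L_p$ norm of $x^{(l)}$ on the $5^n$ cells around $z$, so that $\|g\|_p\le C\|x^{(l)}\|_p$. Lemma 2.3(a), applied to the $3^n$ cells around $z$, gives an admissible $y_z$. Let $a(z),b(z)$ be its amplitudes in the cell $z$, and let $P_z$ be its polynomial from lemma 4.2.

For neighbours $z,z'$, the functions $y_z$ and $y_{z'}$ differ by at most $Cg(z)$ on both cells. Hence $|P_z-P_{z'}|\le Cg(z)$ there, and $a,b$ satisfy (3.1)–(3.3) up to errors $Cg$. The bound for the jumps in lemma 2.3 gives $|a|+|b|\le CL^sg$.

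Let $\{\varphi_z\}$ be a smooth partition of unity by translates, subordinate to slightly enlarged cells, and put $U=\sum\varphi_zP_z$. Then $\|U^{(l)}\|_p\le C\|g\|_p$, and $U$ is supported in a cube of side $CL$. Sobolev's theorem gives
$$\|U^{(j)}\|_q\le CL^{l-j-\vartheta}\|g\|_p.$$
On each piece $D$ of the cell $z$, inequality (4.2) gives
$$\|x-U\|_D\le Cg(z)+C\sum_{|z'-z|_\infty\le1}(|a(z')|+|b(z')|).$$
Apply Sobolev's theorem on each piece, sum, and use theorem 3.1 with $\sigma=l-j$. For the pairs in question we obtain
$$\|(x-U)^{(j)}\|_q\le C(\|g\|_p+\|a\|_q+\|b\|_q)\le CL^{l-j-\vartheta}\|g\|_p.$$
The contraction removes the power of $L$. Thus $S(K_N;j,q)\le C$.

For the lower bound let $A\in\mathcal A_0$, normalized so that $|A|^p$ has mean 1. Let $y$ be the admissible function belonging to $a=A(z_1)$, $b=A(z_2)$. By (4.2) and (4.3), with derivatives taken piecewise,
$$\|y\|_p\le CL^{n/p},\qquad\|y^{(m)}\|_p\ge cL^{n/p},\qquad y^{(l)}=0.$$
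The modification in lemma 2.3(b) is local, so all derivatives of $\hat y-y$ up to order $l$ have $L_p$ norm at most $C\kappa L^{n/p}$. For large $N$, the function $x(t)=\hat y(Lt)$ therefore satisfies
$$\|x^{(m)}\|_p\ge cL^m,\qquad\|x\|_{W_p^l}\le C(1+\kappa L^l)\le CL^m.$$
Since $\dim\mathcal A_0=N$, this is (2.1). For small $N$ use a block of larger index. ∎

## 5. Proof of statement β)

**Theorem 5.1.** *Let $lp\le n$. There are blocks $K_N$, with $N$-dimensional subspaces satisfying (2.1) for all $m<l$, such that $\sup_NS(K_N;j,q)<\infty$ for every subcritical pair.*

By lemma 2.1 this implies β). Note that now $n>l\ge2$. Every subcritical pair has $q<\infty$ and $jq<lp$, because
$$\frac1q>\frac{n-lp+jp}{np}\ge\frac j{lp}.$$

**The cell.** Put $\mathcal I=\{0,\dots,l^2-1\}^N$ and $M=|\mathcal I|$. In the unit cube take $n$ disjoint thin bars of fixed cubical cross-section, the $k$-th running from face to face parallel to $e_k$. Slice each bar lengthwise, by parallel cuts, into $M$ congruent *fibres* labelled by $\omega\in\mathcal I$.

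Join the $n$ fibres with label $\omega$ by thin welded tubes to form a body $B_\omega$. Since $n\ge3$, these tubes and those below can be chosen polyhedral and disjoint. We take them so thin that
$$c/M\le|B_\omega|\le C/M.$$

Fix distinct $\tau_1,\dots,\tau_{l-1}\in(0,1)$ and a small $\eta>0$. For each arithmetic progression $\omega_0,\dots,\omega_l$ in $\mathcal I$, add a small cube, the *lever*, and $l+1$ thin boxes, the *arms*. The $i$-th arm is divided by hinges on the planes $t_1=\tau_k+i\eta$, $1\le k<l$. Welded tubes join one end of it to the lever and the other to $B_{\omega_i}$. All these additions together are called the *mechanism*.

Let $\Lambda$ be the linear functional on polynomials in $t_1$ of degree less than $l$ with $\Lambda1=1$ and $\Lambda(t_1-\tau_k)^{l-1}=0$. For $P\in\mathcal P$ put $\Lambda_iP=\Lambda\big(P(\cdot+i\eta,0,\dots,0)\big)$.

**Lemma 5.1.** *If $y$ is admissible on the cell and equals $P_\omega$ on $B_\omega$, then $|y|\le C_N\sum|P_\omega|$. For each progression,*

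$$\sum_{i=0}^l(-1)^i\binom li\Lambda_iP_{\omega_i}=0. \tag{5.1}$$

*For $\xi\in\mathbb R^N$, the constants $P_\omega=\omega\cdot\xi$ extend to an admissible function $y_\xi$, linear in $\xi$.*

*Proof.* Let $P$ be the polynomial on a lever. The $i$-th arm can be filled in if and only if $P-P_{\omega_i}$ depends only on $t_1$ and is annihilated by $\Lambda_i$. The filling is unique. Since $\Lambda_iP$ is a polynomial in $i$ of degree less than $l$, (5.1) follows.

On polynomials in $t_1$, the map $P\mapsto(i\mapsto\Lambda_iP)$ preserves degree and is bijective. Thus the $P_\omega$ determine $y$, which gives the bound. If the $P_{\omega_i}$ are constants in arithmetic progression, an affine $P$ meets all the conditions. ∎

**Lemma 5.2.** *A function $f$ on $\mathcal I$ whose $l$-th difference vanishes along every progression in $\mathcal I$ is a polynomial of total degree less than $l$.*

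*Proof.* Progressions in the coordinate directions show that $f$ is a polynomial of degree less than $l$ in each variable. The expression $\sum_i(-1)^i\binom li f(\omega+i\omega')$ then has degree less than $l$ in each of its $2N$ variables. It vanishes on $\{0,\dots,l-1\}^{2N}$, and hence identically. Therefore all directional derivatives of $f$ of order $l$ vanish. ∎

*Proof of Theorem 5.1.* By Hölder's inequality it suffices to treat a suitable sequence of subcritical pairs. For given $N$ we consider the first $N$ of them, and choose $\beta<lp$ exceeding $(l-1)p$ and all their products $jq$.

Let $h$ and $\delta$ be negative powers of 2 with $(h/\delta)^n$ comparable to $h^\beta$. Then $\delta\to0$ as $h\to0$. Fill $\Gamma=[0,1]^n$ with cells of side $h$. Retain the mechanism in just one cell of each dyadic cube of side $\delta$, and omit it elsewhere. Weld the fibres to their continuations and, on $\partial\Gamma$, to the exterior of $\Gamma$. Perforate the hinges with $\kappa=h$.

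The complement of the resulting open set is a block $K^h$. By lemma 2.3(a), each $S(K^h;j,q)$ is finite. We claim that for the pairs considered

$$\limsup_{h\to0}S(K^h;j,q)\le C, \tag{5.2}$$

with $C$ independent of $N$. Let $x=x_h\in\mathcal W(K^h)$ with $\|x^{(l)}\|_p\le1$, and let $h\to0$. We pass to subsequences freely.

*Step 1. The bodies.* Let $\Omega_\omega$ be the union of the copies of $B_\omega$ and the exterior of $\Gamma$. Approximate $x$ by a polynomial on the part of $\Omega_\omega$ in each cell, and patch these polynomials by a partition of unity as in section 4. Since adjacent parts are welded, we obtain functions $U_\omega^h$, supported in a fixed cube, with
$$\|U_\omega^h\|_{E^n}\le C_N,\qquad\|(x-U_\omega^h)^{(j)}\|_{L_q(\Omega_\omega)}\le C_Nh^{l-j-\vartheta}.$$
Let $U_\omega$ be the weak limit of $U_\omega^h$. These limits coincide outside $\Gamma$. By Kondrashov's theorem and periodicity,

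$$\int_{\Omega_\omega\cap\Gamma}|x^{(j)}|^q\to|B_\omega|\int_\Gamma|U_\omega^{(j)}|^q, \tag{5.3}$$

and $x^{(j)}\to U_\omega^{(j)}$ in $L_q$ outside $\Gamma$.

*Step 2. The mechanisms.* Choose $r$ with $\vartheta(r)<l$, so close to $l$ that $\vartheta(r)>\beta/p$ and $\vartheta(r)>\vartheta(q)+j$. Let $Q$ be one of the cubes of side $\delta$. Let $T_\omega$ be the $L_2(Q)$ projection of $U_\omega^h$ on $\mathcal P$, and put
$$e(Q)=\|x^{(l)}\|_{L_p(3Q)}+\sum_\omega\|U_\omega^h\|_Q.$$
Then $\sum e(Q)^p\le C_N$.

Apply lemma 2.3(a), rescaled, to the cell of $Q$ which carries the mechanism. Let $P_\omega$ be the resulting polynomials on its bodies. Since $(0,r)$ is subcritical, each of $x-P_\omega$, $x-U_\omega^h$ and $U_\omega^h-T_\omega$ has $L_r$ norm at most $C_Ne(Q)$ on that copy of $B_\omega$. Hence, on the cell,

$$|P_\omega-T_\omega|\le C_Nh^{-n/r}e(Q). \tag{5.4}$$

On $Q$ we also have

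$$|T_\omega|\le C\delta^{-n/q}\|U_\omega^h\|_{L_q(Q)},\qquad|T_\omega-[U_\omega^h]_Q|\le C\delta^{1-n/p}e(Q). \tag{5.5}$$

By lemma 5.1, (5.4) and the first part of (5.5), the $L_q$ norm of $x^{(j)}$ on all the mechanisms is at most
$$C_N\big(h^{\beta/q-j}+h^{\vartheta(r)-\vartheta(q)-j}\big),$$
which tends to zero.

Next consider the step function with values $\sum_i(-1)^i\binom li[U_{\omega_i}^h]_Q$. By (5.1), (5.4) and the second part of (5.5), its $L_p$ norm is at most
$$C_N(\delta^{n/p}h^{-n/r}+\delta)\le C_N(h^{\vartheta(r)-\beta/p}+\delta),$$
which also tends to zero. By lemma 5.2, $U_\omega(t)$ is a polynomial in $\omega$ of degree less than $l$ for almost every $t$. The same is true of its derivatives in $t$.

*Step 3. A bound independent of $N$.* Let $\Sigma$ be the union of the fibres with label $\omega$ and direction $e_k$. Its density is $\rho=c/M$. For $\psi\in C_0^\infty((0,1)^n)$, integration along the fibres gives
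$$\int_\Sigma\psi\,\partial_k^lx=(-1)^l\int_\Sigma x\,\partial_k^l\psi\to\rho\int\psi\,\partial_k^lU_\omega.$$
Hölder's inequality now yields
$$\rho\int_\Gamma|\partial_k^lU_\omega|^p\le\liminf\int_\Sigma|\partial_k^lx|^p.$$
We sum over $\omega$ and add the exterior of $\Gamma$. The multiplier theorem gives $\|U^{(l)}\|_p\le C\sum_k\|\partial_k^lU\|_p$ on $E^n$. Hence
$$H=\Big(\frac1M\sum_\omega|U_\omega^{(l)}|^p\Big)^{1/p}\quad\text{satisfies}\quad\|H\|_p\le C.$$

For functions of compact support, $|U^{(j)}|\le C|t|^{l-j-n}*|U^{(l)}|$. By (K), step 2 and Minkowski's inequality,
$$\Big(\frac1M\sum_\omega|U_\omega^{(j)}|^q\Big)^{1/q}\le C\Big(\frac1M\sum_\omega|U_\omega^{(j)}|^p\Big)^{1/p}\le C|t|^{l-j-n}*H.$$
The right side has norm at most $C$ in $L_q([-1,2]^n)$. Together with (5.3) and $|B_\omega|\le C/M$, this proves (5.2).

*Step 4. The subspace.* Fix $\zeta\in C_0^\infty((0,1)^n)$, $\zeta\ne0$. Repeat $y_\xi$ in all cells and put $x=\zeta\hat y_\xi$. On the mechanisms, the derivatives of $x$ up to order $l$ have $L_p$ norm at most $C_N|\xi|h^{\beta/p+1-l}$, which tends to zero. On the bodies, $x=(\omega\cdot\xi)\zeta$. Thus, uniformly for $|\xi|=1$,
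$$\|x^{(m)}\|_p^p\to\|\zeta^{(m)}\|_p^p\sum_\omega|B_\omega|\,|\omega\cdot\xi|^p\qquad(0\le m\le l).$$
This gives (2.1) for small $h$, with $c$ independent of $N$.

Take $K_N=K^h$, with $h$ so small that, in addition, the first $N$ constants $S(K^h;j,q)$ exceed their bounds in (5.2) by at most 1. Each pair is then uniformly controlled for all but finitely many $N$, and its constant is finite for the remaining ones. ∎

## Appendix A

*Proof of lemma 2.2.* Choose coordinates with $\nu=t_n$, positive on $D_+$. Fix a closed $(n-1)$-cube $G$ in the relative interior of the hinge. Divide it into cubes of small side $d$, and open a disc of radius $\rho\ll d$ at the centre of each. Put
$$c_r=\rho^{n-r}\ \ (r<n),\qquad c_n=(\log(d/\rho))^{1-n},\qquad c_r=d^{n-r}\ \ (r>n).$$

Let $f$ be of class $W_r^1$ on both sides, with equal traces on the discs. Then

$$\int_G|f_+-f_-|^r\le C\Big(\frac{d^{n-1}}{c_r}+d^{r-1}\Big)\int_{D_+\cup D_-}|\nabla f|^r. \tag{A.1}$$

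To see this, consider the $n$-cube of side $d$ on either side of a disc. Pass from the mean of $f$ on the disc to its mean on that cube through dyadic half-shells. A step at radius $u$ changes the mean by at most $Cu^{1-n/r}$ times the local $L_r$ norm of $\nabla f$. By Hölder's inequality the total change is at most $Cc_r^{-1/r}$ times the $L_r$ norm of $\nabla f$ on the cube. The trace inequality on the two cubes, summed over the discs, gives (A.1).

Determine $\rho$ by $c_p=\kappa^pd^{n-1}$. Since $1<p\le n$, we have $\rho/d\to0$ as $d\to0$. For $r=p$ the factor in (A.1) is at most $C\kappa^{-p}$.

If $p<n$, fix $r$ with $p<r<\min(n,np/(n-p))$; then $d^{n-1}/c_r=\kappa^{-p}\rho^{r-p}$. If $p=n$, take $r=n+1$. In both cases $W_p^2\subset W_r^1$ on $D_\pm$, and the factor in (A.1) tends to zero with $d$, for fixed $\kappa$.

Apply (A.1) with exponent $p$ to the derivatives of $x$ of order $l-1$. Apply it with exponent $r$ to the derivatives of $x-P_-$ of lower order. Since $\|x-P_\pm\|_{D_\pm}\le Ce$, we obtain
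$$|J^{(l-1)}|\le C\kappa^{-1}e,\qquad\sum_{j\le l-2}\int_G|J^{(j)}|\le Ce+o(1)(e+|J|).$$
The last sum is a seminorm on $\mathcal P$ with kernel $\mathbb R\nu^{l-1}$. Together with $|J^{(l-1)}|$ it is a norm. Choose $d$ so that the factor $o(1)$ is a small multiple of $\kappa$. We get first $|J|\le Ce/\kappa$ and then $\operatorname{dist}(J,\mathbb R\nu^{l-1})\le Ce$. This is (a).

For (b) put $\theta=t_n^{l-1}\sum\zeta$, with one cutoff $\zeta$ for each disc. Measure $t$ from the centre of the disc.

If $p<n$, take a standard cutoff equal to 1 for $|t|\le2\rho$ and to 0 for $|t|\ge4\rho$. Then $|\theta^{(l)}|\le C/\rho$ on its support.

If $p=n$, take $\zeta=\psi(\log(d/|t|)/\log(d/\rho))$, where $\psi$ is smooth, equal to 0 below $\frac13$ and to 1 above $\frac23$. Then $\theta^{(l)}$ is supported in $\rho<|t|<d/2$ and is bounded there by $C/(|t|\log(d/\rho))$.

In both cases
$$\|\theta^{(l)}\|_p^p\le Cd^{1-n}c_p=C\kappa^p.$$
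Since $\theta=0$ for $t_n>d$, integration in $t_n$ gives the same bound for the lower derivatives. ∎

## Appendix B

*Sharpness of the conditions on $p$, and an application to eigenvalues.* The first theorem uses a standard argument for kernel operators. It is included to show that α) and β) cannot be extended to larger $p$.

**Theorem B.1.** *If (1.2) holds for the pair $(m,\infty)$ on a bounded domain, then $F_m(\varepsilon)\le C\varepsilon^{-\gamma}$ for $0<\varepsilon<1$, where $\gamma$ depends only on $p$.*

*Proof.* Let $T$ be one derivative of order $m$. Identify $W_p^l$, up to equivalence of norms, with a subspace of a space $L_p(\mu_0)$. Normalize so that $\Omega$ has measure 1 and $\|Tx\|_\infty\le\|x\|$.

The operator $T$ is compact into $L_p$, by interior compactness and the uniform bound. With an error $\varepsilon$ we may therefore replace $Tx$ by its means over a finite partition of $\Omega$. The Hahn–Banach theorem then represents $T$ by a kernel $k_0$ with $\int|k_0(t,u)|^{p'}d\mu_0(u)\le1$.

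Put $w(u)=\int|k_0|^{p'}dt$, $d\mu=w\,d\mu_0$, $k=k_0w^{-1/p'}$ and $f=xw^{-1/p}$. Then $Tx=\int kf\,d\mu$, the mass of $\mu$ is at most 1, and $\|f\|_p\le\|x\|$. The integral of $|k|^{p'}$ in either variable is at most 1.

By Schur's test, the part of $k$ where $|k|>H:=\varepsilon^{1-p}$ gives an operator of norm at most $\varepsilon$ on $L_p$. The remaining operator $T_1$ has norm at most 1 from $L_p$ to $L_\infty$. Its Hilbert–Schmidt norm and its norm from $L_1$ to $L_2$ are at most $H$.

There is thus an orthogonal projection $\Pi$ of rank at most $F$ such that $(1-\Pi)T_1$ has norm at most $HF^{-1/2}$ on $L_2$. If $\Pi T_1f=0$, interpolation gives
$$\|T_1f\|_p\le\big(2HF^{-1/\max(2,p')}\big)^{\min(1,2/p)}\|f\|_p.$$
The factor is at most $\varepsilon$ once $F$ exceeds a constant times a suitable power of $1/\varepsilon$. ∎

For $p=2$, let $\mu_1\le\mu_2\le\dots$ be the eigenvalues in $L_2(\Omega)$ of the form $\|x^{(l)}\|_2^2$ with domain $W_2^l(\Omega)$. For $l=2$ this form is equivalent to the energy of a free plate.

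**Theorem B.2.** *Let $l\ge2$, and let $b_k$ be any positive sequence tending to infinity. There is a bounded domain with discrete spectrum and $\mu_k\le b_k$ for all large $k$ in each of the following classes:*

(a) *for $n>2l$, the domains on which $W_2^l\subset L_{2n/(n-2l)}$;*

(b) *for $n\ge2l$, the Sobolev domains.*

*Proof.* We may suppose $b_k$ non-decreasing. Apply α) with $m=0$, or β), to
$$\Phi(\varepsilon)=\#\{k:1+b_k\le\varepsilon^{-2}\}.$$
The imbedding in $L_2$ is compact, because (1.2) holds for $j=0$ and some $q>2$. By the minimax principle,
$$F_0(\varepsilon)=\#\{k:1+\mu_k<\varepsilon^{-2}\}.$$
Taking $\varepsilon=(1+b_k)^{-1/2}$ gives $\mu_k<b_k$ for all large $k$. ∎
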